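\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mb}{\bar m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\title{Equilibrium pattern disentanglement and its threshold\\ in purely hetero-associative neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A three-layer hetero-associative network can separate a mixture of two patterns from the same dataset. For larger mixtures, later models have added intra-layer or higher-order couplings. We prove that, at equilibrium, neither is needed. We study $n$ output layers of $N$ binary neurons storing $K$ random unbiased patterns, with pairwise Hebbian couplings to a clamped input and pairwise anti-Hebbian couplings of order $n^{-1/2}$ to one another. The temperature, in units of the latter coupling, is any fixed number in $(0,1)$. With a suitably tuned coupling, the Gibbs measure separates every majority mixture of $n$ patterns completely when $nK/N$ is small enough. At a small load $K/N$ that does not depend on $n$, it separates all but a small fraction of a given mixture until $n$ reaches an explicit threshold $n_c$ of order $N/\sqrt{K\ln K}$. Beyond $n_c$ almost all constituents are lost, and the layers collapse onto exceptionally stable patterns that do not depend on the input. The formula for $n_c$ is asymptotically exact as $K/N\to0$. It follows from a variational principle which shows that the network performs integer-valued sparse coding of an arbitrary input.
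\end{abstract}

\section{Introduction}

Kosko's bidirectional associative memory \cite{Kosko} differs from the Hopfield network \cite{Hopfield,AGS} in that every synapse joins two different layers. Agliari, Alessandrelli, Barra, Centonze and Ricci-Tersenghi \cite{TAM} added a third layer and identified a new task, \emph{pattern disentanglement}. In its hardest version the mixed patterns belong to one dataset. One layer is clamped to $\sign(\xi^1+\xi^2)$, and the other two are coupled to it by Hebb's rule and to each other by an anti-Hebbian rule of strength $1/2$. Signal-to-noise arguments, low-storage equations and simulations indicate that these two layers retrieve $\xi^1$ and $\xi^2$.

For genuine spurious states, made of three or more patterns, the conclusion of \cite{TAM} was that auto-associative couplings have to be added. This was done in \cite{More}. There the disentangled configuration is a local minimum of the energy, and it competes with configurations in which the layers hold one pattern and its reverse. Quartic couplings \cite{More,Multi} and dense couplings \cite{Dense} were then introduced to improve performance. The evidence in \cite{TAM,More,Multi} is mainly replica symmetric or numerical, and concerns a fixed number of layers. Two basic questions remain. Is disentanglement a thermodynamic phase of a pairwise Hebbian network at extensive load? If so, how many patterns can be separated at once?

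We answer both for the Hamiltonian of \cite{TAM}, changed only by allowing $n$ output layers in place of two. Throughout, the patterns are independent and unbiased, the anti-Hebbian strength $g$ is of order $n^{-1/2}$, and $\beta g>1$ is fixed.

First, with $g$ suitably tuned, the Gibbs measure concentrates on the $n!$ fully disentangled states, for all mixtures of $n$ patterns simultaneously, provided $nK\le cN$. Thus each fixed $n$ has a disentangled phase at extensive load, with no intra-layer synapse.

Second, if a small fraction of the constituents may be missed, the admissible load does not decrease with $n$ at all. The order of the mixture is instead limited by an all-or-nothing transition, whose location $n_c$ we compute. At small extensive load, $n_c$ is of order $\sqrt{N/\ln N}$. With the best choice of $K$, the network separates of the order of $N^{2/3}/(\ln N)^{1/3}$ patterns. The transition is invisible in mean-field equations at fixed $n$, because it is driven by sub-extensive differences between the free energies of the stored patterns.

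The starting point is that anti-Hebbian couplings between layers can be rewritten as Hebbian couplings within layers, plus a constraint on the sum of the layers. This lets us use ideas from the rigorous theory of the Hopfield model, namely concentration near the patterns and local convexity \cite{BGP,BG,Tal}. The random weights of the Hopfield pure states were identified by K\"ulske \cite{Kul} for fixed $K$, and their extremes were studied by Bovier and Mason \cite{BM} for slowly growing $K$. We need these weights, and the cross-talk between pure states, for $K$ up to a small multiple of $N$. We also need to evaluate a $K$-dimensional constraint on $nN$ spins with an error that is a small multiple of $N$, however large $n$ is. The use of lateral inhibition for sparse coding is an older idea \cite{Fol,Roz}, but in those networks each dictionary element has its own unit. Here the patterns enter only through the Hebbian matrix.

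Sec.~\ref{sec:theory} defines the network and states the variational principle. Sec.~\ref{sec:appl} treats the two disentanglement tasks, and Sec.~\ref{sec:concl} discusses what is left open. All proofs are in Apps.~\ref{app:A}--\ref{app:C}. They do not assume replica symmetry.

\section{Multi-directional associative memory: theory}\label{sec:theory}

\subsection{Definitions}

Let $\Xi$ be an $N\times K$ matrix of independent Rademacher variables. Its columns $\xi^1,\dots,\xi^K$ are the patterns, and its rows are written $\xi_1,\dots,\xi_N$. The Mattis magnetizations of $\tau\in\{-1,+1\}^N$ form the vector $m(\tau)=\Xi^{T}\tau/N\in\R^K$. We write $|\cdot|$ for the Euclidean norm and $e_\mu$ for the coordinate vectors.

The network has a clamped input layer $\sigma$ and output layers $\tau^1,\dots,\tau^n$. With $m^a=m(\tau^a)$ and $g>0$, its Hamiltonian is
\begin{equation}\label{eq:H}
\mathcal H(\tau^1,\dots,\tau^n\,|\,\sigma)=-N\sum_{a=1}^n m(\sigma)\cdot m^a+gN\sum_{a<a'}m^a\cdot m^{a'} .
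\end{equation}
Every interaction is pairwise and joins two distinct layers through the matrix $\Xi\Xi^T/N$. For $n=2$ this is the model of \cite[Sec.~3.3]{TAM}. The Gibbs measure on the output layers is $\mathcal P_\sigma\propto e^{-\beta\mathcal H}$.

We fix $b=\beta g>1$, let $\mb$ be the positive solution of $\mb=\tanh(b\mb)$, and set
\begin{equation}\label{eq:const}
U=b(1-\mb^2)\in(0,1),\qquad v=\frac{1-\mb^2}{1-U},\qquad \kappa=\frac{b\,\mb^2}{2(1-U)} .
\end{equation}
A \emph{label} is an element of $\mathcal L=\{\pm e_1,\dots,\pm e_K\}$. A layer $\tau$ \emph{$\eps$-retrieves} the label $\lambda$ if $|m(\tau)-\mb\lambda|\le\eps$. For $\lambda=\pm e_\mu$ we also say that it $\eps$-retrieves $\pm\xi^\mu$. We always take $0<\eps<\mb/2$, so a layer retrieves at most one label. The \emph{depth} of a pattern is
\begin{equation}\label{eq:depth}
D_\mu=\sum_{\nu\ne\mu}\Big(\frac{(\xi^\mu\cdot\xi^\nu)^2}{N}-1\Big),\qquad D_{\pm e_\mu}:=D_\mu .
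\end{equation}
Both $K$ and $n$ may depend on $N$. \emph{With high probability} means with probability tending to one over the disorder as $N\to\infty$.

\subsection{Statistical mechanics investigation}

Put $t=m(\sigma)/g$ and $M=\sum_a m^a$. Completing the square gives
\begin{equation}\label{eq:square}
\mathcal P_\sigma(\tau^1,\dots,\tau^n)\ \propto\ \Big(\prod_{a=1}^n e^{\frac{bN}{2}|m^a|^2}\Big)\,e^{-\frac{bN}{2}|M-t|^2}.
\end{equation}
The product describes $n$ independent Hopfield networks at inverse temperature $b$. The last factor requires their magnetizations to add up to the rescaled input. For large $n$ this requirement could be met either by choosing suitable labels or by slightly deforming every layer. The next theorem determines the balance. For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)\in\mathcal L^n$ define
\begin{equation}\label{eq:eff}
\mathcal E_\sigma(\boldsymbol\lambda)=\frac{1}{2nv}\Big|\,t-\mb\sum_{a=1}^n\lambda_a\Big|^2-\frac{\kappa}{N}\sum_{a=1}^nD_{\lambda_a}.
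\end{equation}

\begin{theorem}[Variational principle]\label{thm:var}
Fix $b>1$, $A\ge1$ and $\eps\in(0,\mb/2)$. There are $\gamma_0,c>0$ and $n_0$ such that the following holds. Suppose that $\beta=b/g$ and
\[
n_0\le n\le K\le\gamma_0N,\qquad n\sqrt{K\ln N}\le AN,\qquad g\sqrt n\ge 1/A .
\]
Then, with high probability, for every input $\sigma\in\{-1,+1\}^N$ the following event has $\mathcal P_\sigma$-probability at least $1-e^{-cN}$: each layer $\tau^a$ $\eps$-retrieves a label $\lambda_a$, and
\[
\mathcal E_\sigma(\boldsymbol\lambda)\le\min_{\mathcal L^n}\mathcal E_\sigma+\eps .
\]
\end{theorem}

The vector $k=\sum_a\lambda_a$ ranges over the integer vectors whose $\ell^1$ norm is at most $n$ and has the parity of $n$. When $n\sqrt{K\ln N}=o(N)$, the last term of \eqref{eq:eff} is negligible (Lemma~\ref{lem:depth}). The network then returns a nearly optimal approximation of $t/\mb$ by such a vector. The coefficient of a pattern is the signed number of layers that retrieve it.

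\section{Multi-directional associative memory: applications}\label{sec:appl}

For $S\subset\{1,\dots,K\}$ with $|S|=n$, let
\[
\zeta^S=\sign\Big(\sum_{\mu\in S}\xi^\mu\Big),
\]
with ties broken by independent fair signs, which we count as part of the disorder. The mean overlap of $\zeta^S$ with each constituent is
\[
g_n=2^{1-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}\sim\sqrt{\frac{2}{\pi n}} .
\]
We parametrize the couplings by a gain $\theta>0$:
\begin{equation}\label{eq:tuning}
g=\frac{g_n}{\theta\,\mb},\qquad \beta=\frac bg .
\end{equation}
For the input $\zeta^S$, the mean of $t$ is then $\theta\mb\one_S$, where $\one_S=\sum_{\mu\in S}e_\mu$.

\subsection{Task 1: Complete disentanglement of homogeneous mixtures}

\begin{theorem}\label{thm:exact}
Fix $b>1$ and $\eps\in(0,\mb/2)$, and take $\theta=1$ in \eqref{eq:tuning}. There is $c>0$ such that, if $2\le n\le K$ and $nK\le cN$, the following holds with high probability. For every $S$ with $|S|=n$, with $\mathcal P_{\zeta^S}$-probability at least $1-e^{-cN/n}$, each pattern $\xi^\mu$ with $\mu\in S$ is $\eps$-retrieved by exactly one layer.
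\end{theorem}

As $b\to\infty$ we have $\mb\to1$, so the coupling tends to $g_n$. The value $1/2$ found in \cite{TAM} is the first term of the sequence $g_2=g_3=1/2$, $g_4=g_5=3/8,\dots$

\subsection{Task 2: Disentanglement of large mixtures}

Define
\begin{equation}\label{eq:nc}
n_c=\Big(\theta-\frac12\Big)\frac{(1-U)^2}{U}\,\frac{N}{\sqrt{K\ln K}} .
\end{equation}

\begin{theorem}[All-or-nothing transition]\label{thm:thr}
Fix $b>1$, $\theta>1/2$ and $\eps\in(0,\mb/2)$, and use the couplings \eqref{eq:tuning}. There are $\gamma_0,c>0$ and $n_0$, with $n_0=2$ if $\theta=1$, such that the following holds. Let $n_0\le n\le K\le\gamma_0N$, and let $S$ be a deterministic set of size $n$. With high probability, the event in the relevant case below has $\mathcal P_{\zeta^S}$-probability at least $1-e^{-cN}$.
\begin{enumerate}
\item[(i)] If $n\le(1-\eps)n_c$, every layer $\eps$-retrieves a label, and at least $(1-\eps)n$ of the patterns $\xi^\mu$, $\mu\in S$, are $\eps$-retrieved.
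\item[(ii)] If $n\ge(1+\eps)n_c$, at most $\eps n$ of these patterns are $\eps$-retrieved, with either sign. At least $(1-\eps)n$ layers $\eps$-retrieve labels of depth at least $(1-\eps)\max_\mu D_\mu$.
\end{enumerate}
\end{theorem}

The load $\gamma_0$ does not depend on $n$. If $K=o(N)$ and $n\to\infty$, the theorem applies for every $\eps$, so the recovered fraction jumps from $1$ to $0$ at $n=(1+o(1))n_c$. Since $n\le K$, case (ii) can occur only when $K$ is at least of order $N^{2/3}/(\ln N)^{1/3}$. Well below this scale, case (i) covers even the mixture of all $K$ stored patterns.

The threshold can be read from \eqref{eq:eff}. Move two layers from constituents to $+\xi^{\mu_*}$ and $-\xi^{\mu_*}$, where $\mu_*$ is the deepest pattern. The two new labels cancel in the sum. Per layer, the first term of \eqref{eq:eff} rises by about $(2\theta-1)\mb^2/(2nv)$, while the second falls by about $2\kappa\sqrt{K\ln K}/N$. These amounts agree at $n=n_c$. Antiparallel states of the kind noticed in \cite{More} are therefore what limits disentanglement in this network, although they prevail only beyond $n_c$.

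\section{Conclusions}\label{sec:concl}

Pairwise couplings between distinct layers suffice to make disentanglement an equilibrium phase at small extensive load. For fixed $b$ and $\theta$, the order of the mixtures that can be almost entirely separated is limited by \eqref{eq:nc}.

For machine learning, Theorem~\ref{thm:var} gives a Boltzmann machine that performs sparse coding while storing only the Hebbian matrix of its dictionary. For neural modelling, it shows that anti-Hebbian coupling between populations can play the role usually given to Hebbian coupling within them.

These are statements about the Gibbs measure, and we give no bound on the time a neural dynamics needs to reach it. We do not determine the largest admissible load, or treat gains $\theta$ that diverge with $N$. Nor do we decide whether complete recovery, as in Theorem~\ref{thm:exact}, persists at a load independent of $n$.

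\appendix

\section{Pure states of a single layer}\label{app:A}

In the appendices we put
\[
\gamma=\max(K,N^{1/3})/N .
\]
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $b$. Matrix errors are in operator norm. We fix a sufficiently small radius $r>0$ and put $h_0=c_0r^2$, with $c_0=c_0(b)$ small. We assume that $\sqrt\gamma\le h_0$ and that $N$ is large.

We use four known results.
\begin{enumerate}
\item[(T1)] \cite{BL,Led} For a probability density proportional to $e^{-V}$ on a closed convex subset of $\R^K$, with $\nabla^2V\ge cN I$,
\[
\Var\psi\le \frac CN\avg{|\nabla\psi|^2},\qquad \ln\avg{e^{\psi-\avg\psi}}\le \frac CN\,\mathrm{Lip}(\psi)^2,\qquad \avg{|z-\arg\min V|^2}\le \frac{CK}N .
\]
\item[(T2)] \cite{BBLM} Let $Q$ be a function of independent variables, and let $\delta_iQ$ be its change when the $i$-th variable is replaced by an independent copy. For $p\ge2$, $\|Q-\E Q\|_p\le C\sqrt p\,\|(\sum_i(\delta_iQ)^2)^{1/2}\|_p$.
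\item[(T3)] \cite{RV} If a random vector has independent coordinates with densities at most $L$, its orthogonal projection on any $K$-dimensional subspace has density at most $(CL)^K$.
\item[(T4)] \cite{CCK} Consider $q$ i.i.d.\ centred vectors in $\R^p$ whose coordinates are uniformly sub-exponential and have variances bounded below. If $\ln^7(pq)/q\to0$, the largest coordinate of their sum divided by $\sqrt q$ is at vanishing Kolmogorov distance from the largest coordinate of the centred Gaussian vector with the same covariance.
\end{enumerate}

\subsection{The landscape}

Let $dz$ denote Lebesgue measure on $\R^K$ multiplied by $(bN/2\pi)^{K/2}$, so that
\begin{equation}\label{eq:HS}
e^{bN|m|^2/2}=\int e^{-bN|z|^2/2+bNz\cdot m}\,dz .
\end{equation}
Define
\[
\Psi_h(z)=-\frac b2|z|^2+\frac1N\sum_i\ln\cosh\big(\xi_i\cdot(bz+h)\big),\qquad F(w)=\frac1N\sum_i\xi_i\tanh(\xi_i\cdot w).
\]
Then $\nabla\Psi_h(z)=b\,(F(bz+h)-z)$. Let $\varphi(y)=\ln\cosh(by)-by^2/2$ and $\varphi_*=\varphi(\mb)>0$. Put
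\[
B_\lambda=\{z:|z-\mb\lambda|\le r\},\qquad f_\lambda=\ln\int_{B_\lambda}e^{N\Psi_0}dz,\qquad \dist(z)=\min_{\lambda\in\mathcal L}|z-\mb\lambda| .
\]
Note that $f_{-\lambda}=f_\lambda$. Finally let $R^\mu=(\Xi^T\Xi/N-I)e_\mu$, so that $D_\mu=N|R^\mu|^2-(K-1)$.

Write $\Xi_G$ for the submatrix with rows in $G$. Let $\Omega$ be the event on which
\begin{gather}
\|\Xi^T\Xi/N-I\|\le C\sqrt\gamma,\qquad \|\Xi_G\|^2\le C\Big(\gamma N+|G|\ln\frac{eN}{|G|}\Big)\quad\text{for all }G\neq\emptyset,\label{eq:G1}\\
\sup_{|z|\le4}|\Psi_0(z)-\E\Psi_0(z)|\le C\sqrt\gamma .\label{eq:G2}
\end{gather}
Then $\Pp(\Omega)\ge1-Ce^{-\gamma N}$. Indeed, \eqref{eq:G1} follows from the standard singular value bounds for sub-Gaussian matrices and a union bound over $G$. The process in \eqref{eq:G2} has sub-Gaussian increments with constant $C|z-z'|/\sqrt N$, so Dudley's tail bound applies. See \cite[Chs.~4 and 8]{Ver} for both facts. From now on we work on $\Omega$.

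For a unit vector $x$, \eqref{eq:G1} bounds the $j$-th largest of the numbers $(\xi_i\cdot x)^2$ by $C(\gamma N/j+\ln(eN/j))$. Hence every $x\in\R^K$ has an exceptional set $I_x$ of $\lceil\gamma N\rceil$ rows such that
\begin{equation}\label{eq:trim}
\frac1N\sum_{i\notin I_x}(\xi_i\cdot x)^4\le C|x|^4,\qquad\text{while}\qquad \frac1N\sum_{i\in G}(\xi_i\cdot x)^2\le C\sqrt\gamma\,|x|^2\quad\text{if }|G|\le2\lceil\gamma N\rceil .
\end{equation}

The next lemma is a version of estimates in \cite{BGP,BG}. Its last part uses the linear case of the theorem of \cite{FKN}, whose short proof we include.

\begin{lemma}\label{lem:land}
For every label $\lambda$:
\begin{enumerate}
\item[(a)] $\nabla F(w)=(1-\mb^2)I+O(\sqrt\gamma+|w-b\mb\lambda|)$;
\item[(b)] $|f_\lambda-N\varphi_*|\le C\gamma N$;
\item[(c)] $\int_{\dist(z)\ge s}e^{N\Psi_h}dz\le e^{N(\varphi_*-cs^2)}$ for $s\ge r$ and $|h|\le h_0$.
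\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\nabla F(w)=N^{-1}\sum_i\sech^2(\xi_i\cdot w)\,\xi_i\xi_i^T$. With $y=w-b\mb\lambda$,
\[
|\sech^2(\xi_i\cdot w)-(1-\mb^2)|\le\min(1,|\xi_i\cdot y|).
\]
Test the resulting error on a unit vector $x$. By \eqref{eq:trim}, the rows in $I_x\cup I_y$ contribute $O(\sqrt\gamma)$. The others contribute $O(|y|)$ by Cauchy--Schwarz.

(b) By (a), for $|h|\le h_0$,
\begin{equation}\label{eq:hess}
\nabla^2\Psi_h=-b(1-U)I+O(r)\quad\text{on }B_\lambda .
\end{equation}
Also $\Psi_0(\mb e_\mu)=\varphi_*$, and $\nabla\Psi_0(\mb e_\mu)=b\mb R^\mu$ has norm $O(\sqrt\gamma)$. Gaussian integration gives the upper bound. Integrating over the ball of radius $\sqrt\gamma$ about $\mb\lambda$, whose $dz$-measure is at least $c^K$, gives the lower bound.

(c) Let $|z|\le4$, $Y=\xi_1\cdot z$ and $\delta^2=\E(|Y|-\mb)^2$. Since $\varphi(y)\le\varphi_*-c(|y|-\mb)^2$, we have $\E\Psi_0(z)=\E\varphi(Y)\le\varphi_*-c\delta^2$. Cauchy--Schwarz gives $\E|Y^2-\mb^2|\le C\delta$. The $L^1$ and $L^2$ norms of a quadratic polynomial in Rademacher variables are equivalent, so
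\[
(|z|^2-\mb^2)^2+2\sum_{\mu\ne\nu}z_\mu^2z_\nu^2=\E(Y^2-\mb^2)^2\le C\delta^2 .
\]
The sum is at least $|z|^2(|z|^2-\max_\mu z_\mu^2)$. It follows that $\dist(z)\le C\delta$. For $|z|>4$, \eqref{eq:G1} gives $\Psi_0(z)\le-b|z|^2/8$. With \eqref{eq:G2} and $|\Psi_h-\Psi_0|\le2|h|$, we obtain for all $z$
\[
\Psi_h(z)\le\varphi_*-c\dist(z)^2+C\sqrt\gamma+2|h| .
\]
Now use $\int e^{-cN\dist(z)^2/2}dz\le2KC^K$ and the smallness of $c_0$.
\end{proof}

\subsection{Response to a field}

For $|h|\le h_0$, let $\avg\cdot_{\lambda,h}$ be the average over pairs $(z,\tau)$ with weight
\[
\one_{B_\lambda}(z)\exp\big(-bN|z|^2/2+N(bz+h)\cdot m(\tau)\big).
\]
The density of $z$ is proportional to $e^{N\Psi_h}$ on $B_\lambda$, so (T1) applies by \eqref{eq:hess}. Given $z$, the spins are independent and $m(\tau)$ has mean $F(bz+h)$. Put
\[
\Lambda_\lambda(h)=\frac1N\ln\avg{e^{Nh\cdot m}}_{\lambda,0},\qquad \rho^\mu=\avg z_{e_\mu,0}-\mb e_\mu-\frac{\mb}{1-U}R^\mu .
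\]

\begin{lemma}\label{lem:resp}
For $|h|\le h_0$ we have $\nabla^2\Lambda_\lambda(h)=vI+O(r)$. The difference $\avg m_{\lambda,0}-\avg z_{\lambda,0}$ is exponentially small in $N$, and $|\rho^\mu|\le C\gamma$.
\end{lemma}

\begin{proof}
Since $|\nabla\Psi_h(\mb\lambda)|\le C(\sqrt\gamma+|h|)$, (T1) gives $\avg{|z-\mb\lambda|^2}\le C(\gamma+|h|^2)$. It also shows that $|z-\mb\lambda|>r/2$ has probability at most $e^{-cr^2N}$. Integrate by parts with a smooth cutoff that equals one for $|z-\mb\lambda|\le r/2$ and vanishes on $\partial B_\lambda$. Up to exponentially small errors, this yields
\[
\avg{\nabla\Psi_h}=0,\qquad N\Cov(z,-\nabla\Psi_h)=I .
\]
The first identity says that $\avg m=\avg z$, up to the same error.

By Lemma~\ref{lem:land}(a), $F(bz+h)-Uz$ is $Cr$-Lipschitz on $B_\lambda$. The second identity and (T1) thus give $N\Cov(z)=I/(b(1-U))+O(r)$. Therefore
\[
\nabla^2\Lambda_\lambda=N\Cov(m)=\avg{\nabla F}+N\Cov(F)=\Big(1-\mb^2+\frac{U^2}{b(1-U)}\Big)I+O(r)=vI+O(r).
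\]
Finally take $h=0$ and $y=z-\mb e_\mu$. By Lemma~\ref{lem:land}(a),
\[
F(bz)=\mb(e_\mu+R^\mu)+Uy+O(\sqrt\gamma|y|+|y|^2).
\]
Averaging gives $(1-U)\avg y=\mb R^\mu+O(\gamma)$.
\end{proof}

\subsection{Depths and cross-talk}

\begin{lemma}\label{lem:depth}
There is a deterministic number $f$ such that, with high probability, for all labels $\lambda$,
\begin{equation}\label{eq:f}
|f_\lambda-f-\kappa D_\lambda|\le C\gamma^{1/4}\sqrt{\gamma N\ln N},\qquad |D_\lambda|\le C\sqrt{\gamma N\ln N}.
\end{equation}
Moreover, with high probability, every family of at most $n\le K$ labels, with $k=\sum_a\lambda_a$ and $\bar M=\sum_a\avg m_{\lambda_a,0}$, satisfies
\begin{equation}\label{eq:cross}
|\bar M-\mb k|\le C\sqrt\gamma\,|k|+Cn\min\Big\{\gamma,\ \sqrt\gamma\Big(\frac{\ln N}{N}\Big)^{1/4}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We apply (T2) to the rows of $\Xi$, taking replacements from an independent copy $\Xi'$. All the functions $Q$ below are bounded by a power of $N$. Suppose that $\sum_i(\delta_iQ)^2\le s^2$ whenever $\Xi,\Xi'\in\Omega$, where $s\ge N^{-2}$. Take $p=\lceil10\ln N\rceil$. Since $\gamma N\ge N^{1/3}$, the complement of this event contributes negligibly to the $L^p$ norm in (T2). By Markov's inequality,
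\begin{equation}\label{eq:conc}
|Q-\E Q|\le Cs\sqrt{\ln N}\quad\text{with probability at least }1-N^{-10}.
\end{equation}

Fix $\mu$ and write $\avg\cdot=\avg\cdot_{e_\mu,0}$. Replacing row $i$ multiplies the density of $z$ by
\[
w_i=e^{L_i}/\avg{e^{L_i}},\qquad L_i=\ln\cosh(b\xi_i'\cdot z)-\ln\cosh(b\xi_i\cdot z).
\]
The function $L_i$ is $2b\sqrt K$-Lipschitz. By (T1), $\ln\avg{e^{L_i}}=\avg{L_i}+O(\gamma)$ and $\avg{w_i^2}\le C$. Also $N\delta_iR^\mu=(\xi_i')^\mu\xi_i'-\xi_i^\mu\xi_i$, so for all $x\in\R^K$,
\begin{equation}\label{eq:sens}
\sum_i(x\cdot\delta_iR^\mu)^2\le C|x|^2/N,\qquad |\delta_iR^\mu|^2\le C\gamma/N .
\end{equation}

\emph{Depths.} Let $\bar y=\avg z-\mb e_\mu$, so that $|\bar y|\le C\sqrt\gamma$. Since $\Var(\xi_i\cdot z)\le C\gamma$, Taylor's formula gives
\[
\avg{\ln\cosh(b\xi_i\cdot z)}=\ln\cosh(b\mb)+b\mb\,\xi_i^\mu\,\xi_i\cdot\bar y+O\big(\gamma+\min(|\xi_i\cdot\bar y|,|\xi_i\cdot\bar y|^2)\big).
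\]
The same holds for $\xi_i'$. By \eqref{eq:trim}, the squares of these errors sum to at most $CN\gamma^{3/2}$. Substitute $\bar y=\mb R^\mu/(1-U)+\rho^\mu$ and use \eqref{eq:sens} with $x=\rho^\mu$. We find
\[
\delta_if_{e_\mu}=\ln\avg{e^{L_i}}=2\kappa N\,R^\mu\cdot\delta_iR^\mu+\mathrm{err}_i,\qquad \sum_i\mathrm{err}_i^2\le CN\gamma^{3/2}.
\]
On the other hand, $\delta_iD_\mu=2NR^\mu\cdot\delta_iR^\mu+O(\gamma)$. Thus \eqref{eq:conc} applies to $f_{e_\mu}-\kappa D_\mu$ with $s^2=CN\gamma^{3/2}$, and to $D_\mu$ with $s^2=CN\gamma$. Since $\E D_\mu=0$ and $f:=\E f_{e_\mu}$ does not depend on $\mu$, a union bound proves \eqref{eq:f}.

\emph{Cross-talk.} We have $\delta_i\avg z=\Cov(z,w_i)$. For $u\in\R^N$, the bounds $\|\Xi\|,\|\Xi'\|\le2\sqrt N$ give
\[
\Big\langle\Big|\nabla\sum_iu_iw_i\Big|^2\Big\rangle\le CN\sum_iu_i^2\avg{w_i^2}\le CN|u|^2 .
\]
Hence $\Var(\sum_iu_iw_i)\le C|u|^2$ by (T1). Likewise $\Var w_i\le C\gamma$ and $\Var(x\cdot z)\le C|x|^2/N$. By Cauchy--Schwarz, \eqref{eq:sens} holds with $\avg z$ in place of $R^\mu$. It therefore holds for $\rho^\mu$ too.

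For $\mu\ne\nu$ and $Q=\rho^\mu\cdot\rho^\nu$, expanding the product now gives $\sum_i(\delta_iQ)^2\le C\gamma^2/N$. Let $P$ be the reflection of the $\mu$-th coordinate. Reversing the pattern $\xi^\mu$ sends $(\rho^\mu,\rho^\nu)$ to $(-P\rho^\mu,P\rho^\nu)$, so $\E Q=0$. By \eqref{eq:conc}, with high probability $|\rho^\mu\cdot\rho^\nu|\le C\gamma\sqrt{\ln N/N}$ for all $\mu\ne\nu$. Since $\sum_\mu|k_\mu|\le n$,
\[
\Big|\sum_\mu k_\mu\rho^\mu\Big|^2\le C\min\Big\{n^2\gamma^2,\ \gamma^2|k|^2+n^2\gamma\sqrt{\ln N/N}\Big\}.
\]
Up to an exponentially small error,
\[
\bar M-\mb k=\frac{\mb}{1-U}(\Xi^T\Xi/N-I)k+\sum_\mu k_\mu\rho^\mu,
\]
and \eqref{eq:cross} follows from \eqref{eq:G1}.
\end{proof}

\begin{lemma}\label{lem:max}
We have $\E D_\mu^2\le2K$. If $N^{1/3}\le K\le N$, then $\max_\mu D_\mu/\sqrt{K\ln K}\to2$ in probability.
\end{lemma}

\begin{proof}
Given $\xi^\mu$, the $K-1$ terms in \eqref{eq:depth} are i.i.d., centred and uniformly sub-exponential, with variance $2-2/N$. This gives the second moment. Bernstein's inequality and a union bound give the upper bound on the maximum.

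For the lower bound, fix a set $T$ of $\lfloor K/\ln K\rfloor$ indices. By Bernstein's inequality, the terms with $\nu\in T$ contribute $o(\sqrt{K\ln K})$ to every $D_\mu$ with $\mu\in T$. Condition on the patterns in $T$. The vectors $((\xi^\mu\cdot\xi^\nu)^2/N-1)_{\mu\in T}$, for $\nu\notin T$, are then i.i.d.\ with covariances $2(\xi^\mu\cdot\xi^{\mu'}/N)^2-2/N$. With high probability these are uniformly $o(1)$ for $\mu\ne\mu'$. By the Sudakov--Fernique inequality and Gaussian concentration, the corresponding Gaussian vector has maximum $(2+o(1))\sqrt{\ln K}$. Now apply (T4).
\end{proof}

\section{The constraint on the sum of the layers}\label{app:B}

Apply \eqref{eq:HS} to each layer in \eqref{eq:square}. This gives a joint weight for $(z^a,\tau^a)_{a\le n}$, which we multiply by $2^{-nN}$. Under the normalized weight, the spins have law $\mathcal P_\sigma$, and the vectors $z^a-m^a$ are centred Gaussians with covariance $I/(bN)$. For $\gamma$ small in terms of $\eps$,
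\begin{equation}\label{eq:zm}
\max_a|z^a-m^a|\le\eps/2\quad\text{except with probability }ne^{-c\eps^2N}.
\end{equation}
It thus suffices to locate the $z^a$.

An \emph{assignment} restricts each $z^a$ either to a ball $B_{\lambda_a}$, or to a set $\{\dist\ge s_a\}$ with $s_a\ge r$. We call the layer \emph{labelled} in the first case and \emph{stray} in the second. Let $W$ be the total weight of the assignment. Define $k$ and $\bar M$ as in Lemma~\ref{lem:depth}, summing over labelled layers only, and put
\[
\Delta=|t-\bar M| .
\]
The next two bounds contain the same factor $n^{-K/2}$. Its cancellation is what makes the admissible load independent of $n$.

\begin{lemma}\label{lem:up}
For all $n\ge1$, $t\in\R^K$ and $0\le\eta\le h_0$, every assignment satisfies
\[
\ln W\le-\frac K2\ln n+\sum_{\rm labelled}f_{\lambda_a}+N\sum_{\rm stray}(\varphi_*-cs_a^2)-N\Big[\eta\Delta-\frac{\eta^2}{2}\Big(n(v+Cr)+\frac1b\Big)\Big]+C\gamma N .
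\]
\end{lemma}

\begin{proof}
Choose $h$ with $|h|=\eta$ and $h\cdot(t-\bar M)=\eta\Delta$. Write
\[
-\frac b2|M-t|^2=h\cdot(M-t)+\frac{|h|^2}{2b}-\frac b2|M-t'|^2,\qquad t'=t-h/b,
\]
and absorb $e^{Nh\cdot m^a}$ into the weight of layer $a$. By Lemma~\ref{lem:resp}, the logarithm of the total weight of a labelled layer is then at most
\[
f_{\lambda_a}+Nh\cdot\avg m_{\lambda_a,0}+N(v+Cr)\eta^2/2 .
\]
Stray layers are bounded by Lemma~\ref{lem:land}(c). It remains to estimate the average of $e^{-bN|M-t'|^2/2}$ under the product of the normalized tilted laws.

If there are $j>n/2$ stray layers, bound this average by $1\le n^{-K/2}e^{jK}$, and absorb $e^{jK}$ by decreasing $c$.

Otherwise, condition on all the $z^a$, which makes the spins independent. Call a spin $\tau^a_i$ of a labelled layer \emph{regular} if $|\xi_i\cdot(bz^a+h)|\le b+1$. A regular spin takes each value with probability at least $\alpha/2$, for some $\alpha=\alpha(b)>0$. By \eqref{eq:G1}, each labelled layer has at most $Cr^2N$ irregular spins. Hence the set $G$ of rows with at least $n/4$ regular spins has $|G^c|\le Cr^2N$, and $\Xi_G^T\Xi_G\ge NI/2$ by \eqref{eq:G1}.

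Let $T_i=\sum_a\tau_i^a$, so that $M=\Xi^TT/N$. For $i\in G$, the Kolmogorov--Rogozin inequality bounds every atom of $T_i$ by $C/\sqrt n$. Condition also on the $T_i$ with $i\notin G$. Add an independent uniform variable on $[-1,1]$ to each $T_i$ with $i\in G$, and let $M'$ be the resulting value of $M$. By (T3), $\sqrt N M'$ has density at most $(C/\sqrt n)^K$. The added noise is centred, and $N\E|M'-M|^2\le K$. Jensen's inequality therefore gives
\[
\E e^{-bN|M-t'|^2/2}\le e^{bK/2}\,\E e^{-bN|M'-t'|^2/2}\le C^Kn^{-K/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
Suppose that all layers are labelled. For every $n$,
\begin{equation}\label{eq:jensen}
\ln W\ge\sum_af_{\lambda_a}-CN(\Delta^2+n\gamma).
\end{equation}
If $n$ is large in terms of $r$, and $\Delta\le ch_0n$, then
\begin{equation}\label{eq:low}
\ln W\ge-\frac K2\ln n+\sum_af_{\lambda_a}-(1+Cr)\frac{N\Delta^2}{2nv}-CN\Big(\gamma+\sqrt{\gamma/n}+e^{-cn}\Big).
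\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:jensen} follows from Jensen's inequality and Lemma~\ref{lem:resp}. We prove \eqref{eq:low} in four steps.

\emph{Step 1: tilting.} By Lemma~\ref{lem:resp}, the function $\sum_a\Lambda_{\lambda_a}(h)-h\cdot t$ attains its minimum over $|h|\le h_0$ at an interior point with $|h|\le C\Delta/n$. The minimum is at least $-(1+Cr)\Delta^2/(2nv)$. Let $\Pp_h$ be the product of the laws $\avg\cdot_{\lambda_a,h}$ at this point. Then $\E_hM=t$ and $\E_h|M-t|^2\le Cn\gamma$. Moreover,
\[
\ln W\ge\sum_af_{\lambda_a}-(1+Cr)\frac{N\Delta^2}{2nv}+\ln\E_h\,e^{-Nh\cdot(M-t)-bN|M-t|^2/2}.
\]
When $|M-t|\le C\sqrt\gamma$, the last exponent is at least $-CN\gamma-N|h|^2$. For large $n$ we have $|h|^2\le r\Delta^2/n$. So it suffices to show
\begin{equation}\label{eq:ball}
\Pp_h\big(|M-t|\le C\sqrt\gamma\big)\ge n^{-K/2}\exp\Big(-CN\big(\gamma+\sqrt{\gamma/n}+e^{-cn}\big)\Big).
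\end{equation}

\emph{Step 2: extracting fair signs.} Given the $z^a$, each regular spin can be generated as follows. With probability $\alpha$ it is declared \emph{free} and set equal to an independent fair sign. Otherwise it is drawn from a suitable residual law. Put $\ell=2\lfloor\alpha n/16\rfloor$. A row with at least $n/4$ regular spins has at least $\ell$ free spins with probability at least $1-e^{-cn}$.

Let $G$ now be the set of rows with at least $\ell$ free spins. For $i\in G$, let $Y_i$ be the sum of the first $\ell$ of them. Condition on everything except these fair signs. Then
\[
M=M_0+\Xi_G^TY/N,
\]
where $M_0$ is the conditional mean of $M$. By Markov's inequality, with probability at least $1/2$ we have $|G^c|\le Cr^2N$ and $|M_0-t|\le C\sqrt{n\gamma}$. Assume that both bounds hold.

\emph{Step 3: a nearby lattice point.} For a unit vector $x$, by \eqref{eq:G1} and \eqref{eq:trim}, the rows in $G\setminus I_x$ satisfy $\sum(\xi_i\cdot x)^2\ge N/2$ and $\sum(\xi_i\cdot x)^4\le CN$. H\"older's inequality gives $\sum_{i\in G}|\xi_i\cdot x|\ge cN$. By duality, $\Xi_G^T[-1,1]^G/N$ contains the centred ball of radius $c$. Hence there is $u^0\in\R^G$ with
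\[
\Xi_G^Tu^0/N=t-M_0,\qquad \|u^0\|_\infty\le C\sqrt{n\gamma}.
\]
Round its coordinates independently, and without bias, to neighbouring even integers. The rounding variance in coordinate $i$ is at most $\min(1,2|u_i^0|)$. By Markov's inequality, some outcome $u$ satisfies
\[
|\Xi_G^T(u-u^0)|\le C\sqrt{NK},\qquad |u|^2\le CN(n\gamma+\sqrt{n\gamma}),\qquad \|u\|_\infty\le\ell/4 .
\]

\emph{Step 4: the mass near that point.} Consider the symmetric set
\[
\mathcal A=\{y\in(2\mathbb Z)^G:\ \|y\|_\infty\le\ell/4,\ |\Xi_G^Ty|\le\sqrt{NK}\}.
\]
Write $Y=Y'-Y''$, where $Y',Y''$ are independent and each of their coordinates is a sum of $\ell/2$ fair signs. Both lie in $[-\ell/8,\ell/8]^G$ with probability at least $\exp(-CNe^{-cn})$. Given this, their coordinates remain independent and centred, so $|\Xi_G^TY'|\le\sqrt{2\ell NK}$ with probability at least $1/2$. Partition that ball into at most $(C\sqrt\ell)^K$ sets of diameter at most $\sqrt{NK}$. By Cauchy--Schwarz, $\Xi_G^TY'$ and $\Xi_G^TY''$ fall in the same set with conditional probability at least $(C\sqrt\ell)^{-K}/4$. Thus
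\[
\Pp(Y\in\mathcal A)\ge n^{-K/2}\exp(-CK-CNe^{-cn}).
\]
Let $\pi$ be the probability mass function of $Y$. On $[-\ell/2,\ell/2]$, the logarithm of the mass function of one coordinate has second differences at least $-C/\ell$. Since $\pi$ and $\mathcal A$ are symmetric,
\[
\Pp(Y\in u+\mathcal A)\ge\sum_{y\in\mathcal A}\sqrt{\pi(y+u)\pi(y-u)}\ge e^{-C|u|^2/\ell}\,\Pp(Y\in\mathcal A).
\]
On the event $Y\in u+\mathcal A$ we have $|M-t|\le C\sqrt\gamma$. This proves \eqref{eq:ball}.
\end{proof}

\section{Proofs of the theorems}\label{app:C}

We work on the events of App.~\ref{app:A} and always take $r\le\eps/2$.

\subsection{The variational principle}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Here $C$ may also depend on $A$. We choose $r$ small in terms of $\eps$, and then $\gamma_0$ small and $n_0$ large in terms of $r$.

For every input, $|t|\le2A\sqrt n$. For large $N$ we also have $n\sqrt{\gamma N\ln N}\le AN$; when $K<N^{1/3}$ this follows from $n\le K$. By \eqref{eq:f}, the depth term in \eqref{eq:eff} is bounded by $C$. Replacing every $f_{\lambda_a}$ by $f+\kappa D_{\lambda_a}$ makes a total error of at most $C\gamma^{1/4}N$. By \eqref{eq:cross},
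\begin{equation}\label{eq:Delta}
\big|\Delta-|t-\mb k|\big|\le C\sqrt\gamma\,|t-\mb k|+C\gamma^{1/4}\sqrt n .
\end{equation}
Lemma~\ref{lem:land}(b) and \eqref{eq:f} also give $|f-N\varphi_*|\le C\gamma N$. Define $w$ by $Nw=nf-(K/2)\ln n$.

Some labelling has $|k|\le1$, so $|\min\mathcal E_\sigma|\le C$, and a minimizer has $\Delta\le C\sqrt n$. By \eqref{eq:low} and \eqref{eq:Delta}, its weight $W_*$ satisfies
\begin{equation}\label{eq:star}
N^{-1}\ln W_*\ge w-\min\mathcal E_\sigma-Cr .
\end{equation}

Give each configuration an assignment as follows. Layer $a$ is labelled if $\dist(z^a)\le r$. It is stray with $s_a=r$ if $r<\dist(z^a)\le\eps/2$, and stray with $s_a=\eps/2$ otherwise. Since $n\le CN^{2/3}$, the number of assignments is at most $(2K+2)^n=e^{o(N)}$. We may therefore discard all assignments with $W\le e^{-rN}W_*$.

Let $L$ be a large constant depending on $A$ and $b$. Apply Lemma~\ref{lem:up} with $\eta=\min(\Delta,L\sqrt n)/(nv)$, which is at most $h_0$ for $n\ge n_0$. If $\Delta\ge L\sqrt n$, the square bracket in that lemma is at least $L^2/(4v)$, and the assignment is discarded. Otherwise
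\begin{equation}\label{eq:upper}
N^{-1}\ln W\le w-\mathcal E'-c\sum_{\rm stray}s_a^2+Cr,
\end{equation}
where $\mathcal E'$ is \eqref{eq:eff} with both sums restricted to labelled layers. As $\mathcal E'\ge-C$, we discard assignments with more than $C/r^2$ stray layers.

In the remaining assignments, giving arbitrary labels to the stray layers changes $\mathcal E'$ by at most $r$, provided $n_0$ is large. In particular $\mathcal E'\ge\min\mathcal E_\sigma-r$. Comparing \eqref{eq:star} with \eqref{eq:upper}, every assignment that is not discarded satisfies
\[
\mathcal E'\le\min\mathcal E_\sigma+Cr,\qquad \sum_{\rm stray}s_a^2\le Cr .
\]
For small $r$, the second bound excludes $s_a=\eps/2$. So every $z^a$ lies within $\eps/2$ of some $\mb\lambda_a$. By the first bound, these labels satisfy $\mathcal E_\sigma(\boldsymbol\lambda)\le\min\mathcal E_\sigma+\eps$. The theorem follows from \eqref{eq:zm}.
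\end{proof}

\subsection{Complete disentanglement}

The vectors $\zeta_i^S\xi_i$, $i\le N$, are i.i.d.\ with mean $g_n\one_S$. They are uniformly sub-Gaussian, because $|x\cdot\zeta_i^S\xi_i|=|x\cdot\xi_i|$. A net argument gives $|m(\zeta^S)-g_n\one_S|\le C\sqrt\gamma$ except with probability $e^{-2\gamma N}$. There are at most $2^K$ sets $S$, and $g_n\ge c/\sqrt n$. Hence, with high probability, for all $S$ of size $n$,
\begin{equation}\label{eq:input}
|t-\theta\mb\one_S|\le C\theta\sqrt{n\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $r$. By decreasing the constant in the theorem, we can make $n\gamma$ as small as we wish. Call an assignment a \emph{target} if its labels are the $e_\mu$, $\mu\in S$, in some order. There are $n!$ targets, all of the same weight $W_*$.

By \eqref{eq:cross} and \eqref{eq:input}, a target has $\Delta^2\le Cn\gamma$. Let $\delta>0$. Use \eqref{eq:low} when $n$ exceeds a large constant depending on $r$ and $\delta$, and \eqref{eq:jensen} otherwise. If $n\gamma$ is small enough, both cases give
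\[
\ln W_*\ge-\frac K2\ln n+\sum_{\mu\in S}f_{e_\mu}-\frac{\delta N}{n}.
\]

Consider any other assignment, with $s_a=r$ for its stray layers. Let $q\ge1$ be the number of $\mu\in S$ for which no layer has label $e_\mu$. Then $|k-\one_S|\ge\sqrt q$. By \eqref{eq:cross} and \eqref{eq:input},
\[
\Delta\ge(\mb-C\sqrt\gamma)\,|k-\one_S|-C\sqrt{n\gamma}\ge\mb\sqrt q/2 .
\]
This assignment differs from a target in $q$ layers. Apply Lemma~\ref{lem:up} with $\eta=ch_0\sqrt q/n$, and Lemma~\ref{lem:land}(b) to those $q$ layers. For $\delta$ and $n\gamma$ small,
\[
\ln(W/W_*)\le-ch_0\frac{qN}{n}+Cq\gamma N+\frac{\delta N}{n}\le-c'h_0\frac{qN}{n}.
\]
Up to permutations of the layers, there are at most $(n(2K+1))^q$ assignments with a given $q$. Each has at most $n!$ orderings. Since $n^2\le nK\le N$, we have $N/n\ge\sqrt N$. Summing over $q$, the weight outside the targets is at most $e^{-c'h_0N/(2n)}$ times the total weight $n!\,W_*$ of the targets. The theorem follows from \eqref{eq:zm}.
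\end{proof}

\subsection{The transition}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
For $\theta=1$ and bounded $n$, the result follows from Theorem~\ref{thm:exact} after decreasing $\gamma_0$. We may thus assume that $n$ exceeds any fixed constant. Let $\mu_*$ be an index of maximal depth, and put
\[
\omega=\frac{\mb^2}{2v},\qquad x_0=(2\theta-1)\omega,\qquad x=\frac{\kappa n}{N}D_{\mu_*},\qquad d_\lambda=\frac{\kappa n}{N}(D_{\mu_*}-D_\lambda)\ge0 .
\]
We write $d_\mu$ for $d_{e_\mu}$. The terms $o(1)$ below tend to zero in probability.

Note that $\kappa=\omega U/(1-U)^2$. If $K\ge N^{1/3}$, Lemma~\ref{lem:max} and \eqref{eq:nc} therefore give
\[
x=(1+o(1))\,x_0\,n/n_c .
\]
If $K<N^{1/3}$, both $x$ and $n/n_c$ are $o(1)$, so only case (i) occurs.

Call a label \emph{deep} if $d_\lambda\le\eps x$, that is, if $D_\lambda\ge(1-\eps)D_{\mu_*}$. In case (ii), Lemma~\ref{lem:max} and Markov's inequality show that only $o(n)$ indices in $S$ are deep. To prove (ii), it thus suffices to show that all but $\eps n/2$ layers retrieve deep labels. We shall compare with the \emph{collapsed} labelling, which alternates between $e_{\mu_*}$ and $-e_{\mu_*}$.

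\emph{The range $n>A'n_c$, with $A'$ a large constant.} The collapsed labelling has $\Delta\le C\sqrt n$, where $C$ depends on $b$ and $\theta$. Bound its weight $W_*$ by \eqref{eq:low}. Bound the weight of any other assignment by Lemma~\ref{lem:up}, with $\eta=0$ and $s_a=r$. If there are $j$ stray layers, \eqref{eq:f} and Lemma~\ref{lem:land}(b) give
\[
N^{-1}\ln(W/W_*)\le C+C\gamma^{1/4}x-\frac1n\sum_{\rm labelled}d_{\lambda_a}-cr^2j .
\]
Here $cr^2\ge x/n$ for large $N$. Suppose that at least $\eps n/2$ layers are stray or not deep. Then the right side is at most $C+C\gamma^{1/4}x-\eps^2x/2$. This is at most $-\eps^2x/4$ if $A'$ is large and $\gamma_0$ is small. The number of assignments is $(2K+1)^n=e^{o(xN)}$. Together with \eqref{eq:zm}, this proves (ii) in this range.

\emph{The range $n\le A'n_c$.} Constants may now depend on $\theta$ and $A'$. Apply Theorem~\ref{thm:var} with a suitable $A$ and with an accuracy $\eps'$ much smaller than $\eps$. The depth term is bounded, so every labelling within $\eps'$ of the minimum has $|k|^2\le Cn$. For labellings with this bound, \eqref{eq:input} and the identity $(\theta-j)^2=\theta^2-(2\theta-1)j+j(j-1)$ give
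\[
\mathcal E_{\zeta^S}(\boldsymbol\lambda)=\omega\theta^2-x+\mathcal B(\boldsymbol\lambda)+O(\sqrt\gamma),
\]
where
\[
n\mathcal B(\boldsymbol\lambda)=\omega\sum_{\mu\in S}k_\mu(k_\mu-1)+\omega\sum_{\mu\notin S}k_\mu^2-x_0\sum_{\mu\in S}k_\mu+\sum_ad_{\lambda_a}.
\]
The first two sums are nonnegative.

Since $S$ is deterministic, Lemma~\ref{lem:max} gives
\[
\E\,\frac1n\sum_{\mu\in S}(d_\mu-x)^2\le\frac{Cn^2K}{N^2}\le\frac{C}{\ln N}.
\]
Put $k_\mu^+=\max(k_\mu,0)$ and $s=n^{-1}\sum_{\mu\in S}k_\mu^+\in[0,1]$. By Cauchy--Schwarz, uniformly over labellings with $|k|^2\le Cn$,
\begin{equation}\label{eq:price}
\frac1n\sum_ad_{\lambda_a}\ge\frac1n\sum_{\mu\in S}k_\mu^+d_\mu=xs+o(1).
\end{equation}

In case (i), $x_0-x\ge\eps x_0/2$. A target has $\mathcal B=x-x_0+o(1)$. By \eqref{eq:price}, for small $\gamma_0$ every near-minimizer satisfies
\[
(x_0-x)(1-s)+\frac\omega n\sum_{\mu\in S}k_\mu(k_\mu-1)\le2\eps' .
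\]
The number of $\mu\in S$ with $k_\mu\ge1$ is at least $ns-\sum_{\mu\in S}k_\mu(k_\mu-1)$. This is at least $(1-\eps)n$ if $\eps'$ is small, which proves (i).

In case (ii), $x\ge(1+\eps/2)x_0$. The collapsed labelling has $\mathcal B\le C/n$. By \eqref{eq:price}, every near-minimizer satisfies
\[
\Big(1-\frac{x_0}{x}\Big)\frac1n\sum_ad_{\lambda_a}\le\mathcal B(\boldsymbol\lambda)+o(1)\le2\eps' .
\]
For small $\eps'$, at most $\eps n/2$ layers can then have $d_{\lambda_a}>\eps x$. This proves (ii).
\end{proof}

\end{document}
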